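# Asymptotic Exactness of List-Error Minimax Lower Bounds in Convex and Log-Concave Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Merhav proposed two families of minimax lower bounds that use a few test points. One involves the probability of list error, and the other is tailored to moments of the estimation error. We merge them into a single bound, which needs at most $d+1$ test points for a $d$-dimensional parameter, and ask when it gives the exact minimax constant. Our main result concerns i.i.d. observations from any dominated convex model, an affine parameter in $\mathbb R^d$, and any norm. The error is measured either by the $t$-th root of its $t$-th moment or by its confidence radius at level $1-e^{-t}$. Once $t/d$ exceeds an absolute constant, the minimax error is at most $1+O(\sqrt{d/t}\,\ln(t/d))$ times the bound, uniformly in the model, the alphabet and the sample size. For the ratio to tend to one in this generality, both $t/d\to\infty$ and all $d+1$ points are necessary. For a $k$-dimensional observation whose density is jointly log-concave in the observation and the parameter, the bound on the $t$-th moment itself is tight within the factor $[e(1+t/k)]^k$ for every $t\ge1$. This accounts for an exponential gap left open in Merhav's treatment of the uniform distribution.

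## 1 Introduction

Lower bounds that reduce estimation to a test among a few parameter values are popular because they need no smoothness and often give the right rate of decay. They are not expected to give the right constant. Exact constants usually come from an analysis of the particular model, for instance through local asymptotic normality.

Merhav [1] improved the constants of such bounds in two ways. His first family [1, Theorem 2] uses $m$ test points, unitary transformations that sum to zero, and the *list-error probability*, which is the smallest probability that a list of $m-1$ hypotheses misses the true one. His second family includes a two-point bound on the $t$-th moment of the error [1, Theorem 3]. The evidence about their strength is inconclusive. In the one example worked out for the list-error bound, three points do worse than two. For the uniform distribution on $[0,\theta]$, the moment bound falls short of the risk of maximum likelihood by a factor of about $\sqrt{2\pi t}\,(1.3211)^t$.

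We ask whether such an exponential gap is inherent in the use of a few test points. In other words, *can a fixed number of test points determine the $t$-th root of the minimax $t$-th moment, with the exact constant, as $t$ grows?*

Theorem 1 merges the two bounds of [1] into one, and the answer for the merged bound is positive in two classes of models.

(i) For an affine parameter in $\mathbb R^d$ of a dominated convex i.i.d. model, the ratio of the minimax error to the bound tends to one as $t/d\to\infty$ (Theorem 2). The convergence is uniform in the model, the norm and the sample size, and the nuisance parameter may be infinite-dimensional. The same holds for confidence radii at level $1-e^{-t}$. We also obtain a single-letter formula for the minimax error in terms of the Kullback–Leibler (KL) divergence.

(ii) For jointly log-concave models with an observation of fixed dimension, the gap in the $t$-th moment is at most polynomial in $t$ (Theorem 3).

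For the uniform distribution, it follows that the factor $(1.3211)^t$ is a weakness of maximum likelihood and not of the bound. In the $d$-dimensional version of that example, two test points do lose exponentially when $d$ is large, and the list-error probability recovers the loss.

The closest earlier work concerns scalar affine parameters of convex models. Building on the tests of Le Cam [2] and Birgé [3], Donoho and Liu [4] showed that two points give the minimax rate, and Polyanskiy and Wu [5] proved a version with universal constants for the mean square error. Juditsky and Nemirovski [6, Theorem 3.1] treated several observation schemes, including finite alphabets. They bracketed the minimax confidence radius at level $1-\delta$ within the factor $2\ln(2/\delta)/\ln(1/(4\delta))$, which tends to 2. For vectors, combining scalar estimates costs a further factor, which is Jung's constant $\sqrt{2d/(d+1)}$ in the Euclidean norm; see Gupta, Hopkins and Price [7]. For i.i.d. convex models, Theorem 2 removes both factors. Unlike the estimator of [6], however, ours is not claimed to be efficiently computable.

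Exact constants at high confidence are known for particular problems, such as the scalar mean under moment constraints [8], [9]. They are also known on the large-deviations scale, for sequences of experiments that obey a large deviation principle (Puhalskii and Spokoiny [10]). Our single-letter formula has the max–min–max form of [10], but it holds at every sample size without such an assumption. The exponent of the list-error probability for fixed hypotheses was determined by Mishra, Nussbaum and Wilde [11]. More recently, list errors were applied to estimators that output several candidates [12], and deletion of hypotheses from finite lists was combined with Jung-type inequalities to construct confidence balls [13].

Section 2 sets up the problem, and Section 3 derives the merged bound. Sections 4 and 5 treat convex and log-concave models, respectively. Two lemmas are proved in the appendices.

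## 2 Problem Setting, Definitions and Notation

All distributions on the alphabet $\mathcal X$ have densities with respect to a fixed $\sigma$-finite measure $\nu$. Densities are denoted by the corresponding lower-case letters, and $p^n$ is the product density on $\mathcal X^n$.

A *model* is a nonempty set $\mathcal M$ of pairs $(P,\theta)$, where $P$ is a distribution and $\theta\in\mathbb R^d$. The set of values of $\theta$ is denoted by $\Theta$. Several distributions may share one $\theta$, and vice versa, so nuisance parameters and partial identification are allowed. The model is *convex* if $\mathcal M$ is a convex set. An example is a convex class of distributions with $\theta=\int h\,\mathrm dP$.

We observe $\mathbf X=(X_1,\dots,X_n)$, drawn i.i.d. from $P$. An estimator is a measurable map $g:\mathcal X^n\to\mathbb R^d$. Fix a norm $\|\cdot\|$ on $\mathbb R^d$ and a real number $t\ge1$. We treat a moment criterion (M) and a confidence criterion (C) in parallel. The minimax error is

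$$
R=\begin{cases}\displaystyle\inf_g\sup_{(P,\theta)\in\mathcal M}\big(\mathbf E_P\|g(\mathbf X)-\theta\|^t\big)^{1/t}&\text{(M)}\\[3mm]
\inf\Big\{\rho\ge 0:\ \text{some } g \text{ has } \displaystyle\sup_{(P,\theta)\in\mathcal M}P^n\{\|g(\mathbf X)-\theta\|>\rho\}\le e^{-t}\Big\}&\text{(C).}\end{cases}
$$

For test points $(P_i,\theta_i)\in\mathcal M$ and positive priors $q_i$ that sum to one, the list-error probability is

$$P_{\rm e}=\int_{\mathcal X^n}\min_i q_i\,p_i^n .$$

The bound studied in this paper is

$$
L_m=\begin{cases}\displaystyle\sup\ \min_{z\in\mathbb R^d}\max_i\ \|z-\theta_i\|\cdot(P_{\rm e}/q_i)^{1/t}&\text{(M)}\\[2mm]
\displaystyle\sup\ \min_{z\in\mathbb R^d}\max_i\ \|z-\theta_i\|\cdot1\{P_{\rm e}>e^{-t}\}&\text{(C),}\end{cases}\tag{1}
$$

where the supremum is over at most $m$ test points and their priors. We write $L=L_{d+1}$.

Let $D$ denote the KL divergence. Put $\kappa(u)=e^{-u/t}$ under (M) and $\kappa(u)=1\{u\le t\}$ under (C). The single-letter quantity mentioned in the Introduction is

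$$\Omega=\sup_Q\ \min_{z\in\mathbb R^d}\ \sup_{(P,\theta)\in\mathcal M}\|z-\theta\|\cdot\kappa\big(nD(Q\|P)\big),\tag{2}$$

where $Q$ need not belong to the model. Under (C), this is the largest circumradius of a set of the form $\{\theta:(P,\theta)\in\mathcal M,\ D(Q\|P)\le t/n\}$.

For $0<s<1$, the Rényi divergence of order $1-s$ is

$$D_{1-s}(Q\|P)=-\frac1s\ln\int q^{1-s}p^s .$$

It is jointly convex and satisfies $0\le D_{1-s}\le D$ [14]. For a set $\mathcal H$ of distributions, $D_{1-s}(Q\|\mathcal H)$ denotes the infimum over $P\in\mathcal H$.

We use Helly's theorem, applied to closed balls, in the following form.

**(H)** For any family of points $\theta_j\in\mathbb R^d$ and weights $c_j\ge0$, the value $\inf_z\sup_jc_j\|z-\theta_j\|$ is attained. It equals the supremum of the corresponding values over all subfamilies with at most $d+1$ members.

## 3 A Lower Bound Based on the List-Error Probability

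The bound (1) is valid without any assumption on the model.

**Theorem 1.** *For every model, every $n,m\ge1$ and $t\ge1$, and under either criterion,*
$$L_m\le L\le\min\{R,\Omega\}.$$

*Proof of Theorem 1.* Deleting test points and renormalizing the priors decreases neither $P_{\rm e}$ nor any of the remaining ratios $P_{\rm e}/q_i$. Hence $L_m\le L$ by (H).

Fix test points and priors with $P_{\rm e}>0$. Let $\mu$ be the probability measure on $\mathcal X^n$ with density $\min_iq_ip_i^n/P_{\rm e}$, so that

$$\mu\le (q_i/P_{\rm e})\,P_i^n\quad\text{for all } i.\tag{3}$$

Under (M), let $g$ have finite risk, and put $z=\int g\,\mathrm d\mu$. By Jensen's inequality and (3),

$$\frac{P_{\rm e}}{q_i}\|z-\theta_i\|^t\le\frac{P_{\rm e}}{q_i}\int\|g-\theta_i\|^t\,\mathrm d\mu\le\mathbf E_{P_i}\|g-\theta_i\|^t$$

for all $i$, which gives $L\le R$.

Under (C), let $\rho<\min_z\max_i\|z-\theta_i\|$. The events $\{\|g-\theta_i\|>\rho\}$ cover $\mathcal X^n$, so $\sum_iq_iP_i^n\{\|g-\theta_i\|>\rho\}\ge P_{\rm e}$. Again $L\le R$.

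Finally, $\mu$ is exchangeable, so its $n$ marginals equal one distribution $Q$. By superadditivity of the divergence from a product measure and by (3),

$$nD(Q\|P_i)\le D(\mu\|P_i^n)\le\ln(q_i/P_{\rm e}).$$

Substituting this $Q$ in (2) gives $L\le\Omega$ under both criteria. $\square$

Two comments relate (1), under criterion (M), to the bounds of [1].

1. Let the norm be Euclidean, and let $T_1,\dots,T_m$ be orthogonal matrices that sum to zero. For every $z$,
$$\max_i\frac{\|z-\theta_i\|^t}{q_i}\ \ge\ \sum_i\|T_i(\theta_i-z)\|^t\ \ge\ m\Big\|\frac1m\sum_iT_i\theta_i\Big\|^t .$$
Thus $L^t$ dominates the bound of [1, Theorem 2] for this loss, for every $m$ and every choice of the matrices.

2. For $d=1$, $L^t=L_2^t$ is exactly the bound of [1, Theorem 3]. Indeed, let $\pi$ be the prior inside the error probability in that theorem, and let $r$ be its auxiliary parameter. The coefficient of $|\theta_1-\theta_0|^tP_{\rm e}$ there equals $[\pi(1-r)^{1-t}+(1-\pi)r^{1-t}]^{-1}$. Its supremum over $r$ is $[\pi^{1/t}+(1-\pi)^{1/t}]^{-t}$, which is also the result of minimizing over $z$ in (1).

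## 4 Tightness for Convex Models

Our main result is the following converse to Theorem 1.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every convex model, every norm on $\mathbb R^d$, every $n\ge1$ and every $t\ge Cd$, under either criterion,*

$$L\le\min\{R,\Omega\}\le\max\{R,\Omega\}\le\Big(1+C\sqrt{\frac dt}\,\ln\frac td\Big)L .$$

In particular, for a scalar parameter of a convex model, the two-point bound of [1, Theorem 3] is already asymptotically exact in its $t$-th root. Restricting $\theta$ to a ball preserves convexity, and the factor does not depend on $n$. The same factor therefore applies to the local asymptotic minimax quantities of [1], after taking $t$-th roots.

### 4.1 Two Lemmas

On a fixed finite alphabet, Sanov's theorem suggests using the empirical distribution as $Q$ in (2), and the minimizing $z$ as the estimate. The resulting error terms grow with the alphabet, and the method fails for continuous alphabets. The first lemma provides a substitute for the empirical distribution whose cost depends only on the number of convex hypotheses. It is proved in Appendix A.

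**Lemma 1.** *Let $0<s<1$, and let $\mathcal H_1,\dots,\mathcal H_N$ be nonempty convex sets of distributions. There is a measurable map $\hat Q$ from $\mathcal X^n$ to a countable set of distributions such that*

$$\mathbf E_P\exp\{nD_{1-s}(\hat Q\|\mathcal H_a)\}\le2N^{(1-s)/s}\qquad\text{for all } a \text{ and all } P\in\mathcal H_a .$$

The second lemma passes from divergences to list errors. At finite $n$, Chernoff exponents can be wrong by a constant factor when likelihood ratios are large. Moving the test points slightly towards a suitable common mixture removes this difficulty. The proof is in Appendix B.

**Lemma 2.** *Let $0<\eta\le\frac12$, $B=\ln(2/\eta^2)$ and $s=\eta/(8B)$. Let $Q,P_1,\dots,P_m$ be distributions with $E_i=nD_{1-s}(Q\|P_i)<\infty$. There is a convex combination $\bar P$ of $P_1,\dots,P_m$ such that $\tilde P_i=(1-\eta)P_i+\eta\bar P$ satisfy*

$$\int_{\mathcal X^n}\min_i\ e^{(1-\eta/2)E_i}\,\tilde p_i^{\,n}\ \ge\ \tfrac12(2m)^{-1/s}.$$

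### 4.2 Proof of Theorem 2

Fix an absolute integer $K\ge9$ such that

$$\sum_{j\ge K-1}(2j+3)(3j+6)e^{1-j/8}\le\frac1{2e}.\tag{4}$$

Let $\eta$ and $s$ be as in Lemma 2, put $N=(3K/\eta)^d$, and assume that

$$4N^{1/s}\le e^{\eta t/4}.\tag{5}$$

This implies $t\ge d$ and $2^{1/s}\le e^t$. We choose $\eta$ in Step 4.

Let $\tilde\kappa(u)=e^{-u/t}$ under (M) and $\tilde\kappa(u)=1\{u\le(1+\eta/4)t\}$ under (C). Define

$$S=\sup_Q\min_z\sup_{(P,\theta)\in\mathcal M}\|z-\theta\|\cdot\tilde\kappa\big(nD_{1-s}(Q\|P)\big).$$

Since $D_{1-s}\le D$, we have $\Omega\le S$. We will show that

$$L\ge(1-\eta)e^{-\eta/4}S\qquad\text{and}\qquad R\le(1+2\eta)e^{\eta/4}S.\tag{6}$$

*Step 1: the first inequality in (6).* By (H), it suffices to consider a distribution $Q$ and $m\le d+1$ pairs $(P_i,\theta_i)\in\mathcal M$ with $\tilde\kappa(E_i)>0$, where $E_i=nD_{1-s}(Q\|P_i)$. Take $\bar P$ from Lemma 2, and let $\bar\theta$ be the same convex combination of the $\theta_i$. With $\tilde\theta_i=(1-\eta)\theta_i+\eta\bar\theta$, the pairs $(\tilde P_i,\tilde\theta_i)$ belong to $\mathcal M$. We use them as test points.

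Let $J$ be the integral in Lemma 2. Since $(2m)^{1+s}\le(2d+2)^2\le16^d\le N$, condition (5) gives

$$J\ge m(2m)^{-1-1/s}\ge mN^{-1/s}>me^{-\eta t/4}.$$

Under (M), take $q_i$ proportional to $e^{E_i}$. Then $P_{\rm e}/q_i\ge e^{-E_i}J$, so $(P_{\rm e}/q_i)^{1/t}\ge e^{-\eta/4}\tilde\kappa(E_i)$. Under (C), take $q_i=1/m$. Then

$$P_{\rm e}\ge e^{-(1-\eta/2)(1+\eta/4)t}J/m>e^{-t}.$$

The points $\tilde\theta_i$ are the images of the $\theta_i$ under a homothety of ratio $1-\eta$. In both cases, therefore,

$$L\ge(1-\eta)e^{-\eta/4}\min_z\max_i\|z-\theta_i\|\,\tilde\kappa(E_i),$$

and the first inequality in (6) follows.

For the second inequality we may assume $S<\infty$. By rescaling the norm, it suffices to prove that $S\le1$ implies $R\le(1+2\eta)e^{\eta/4}$. So suppose that every $Q$ has a point $z(Q)$ with

$$\|z(Q)-\theta\|\cdot\tilde\kappa\big(nD_{1-s}(Q\|P)\big)\le1\qquad\text{for all }(P,\theta)\in\mathcal M.\tag{7}$$

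For $a\in\Theta$ and $\rho>0$, define the convex set

$$\mathcal H(a,\rho)=\{P:\ (P,\theta)\in\mathcal M\text{ for some }\theta\text{ with }\|\theta-a\|\le\rho\}.$$

We will use the volume bound: a ball of radius $\rho$ contains at most $(2\rho/\epsilon+1)^d$ points at mutual distances larger than $\epsilon$.

*Step 2: a preliminary estimator.* This step localizes the parameter, so that the number of hypotheses in Step 3 does not depend on $n$. It follows the tournament method of [2], [3].

Take any $Q$ and any two pairs in $\mathcal M$, and put $E=\max_{i=1,2}nD_{1-s}(Q\|P_i)$. We claim that

$$\|\theta_1-\theta_2\|<6\max\{1,E/t\}.\tag{8}$$

Assume $E<\infty$, and let $\lambda=1/\max\{1,E/t\}$. Replace $Q$ by $\lambda Q+(1-\lambda)P_1$, and replace $(P_2,\theta_2)$ by $\lambda(P_2,\theta_2)+(1-\lambda)(P_1,\theta_1)$. By joint convexity, both divergences are now at most $t/n$. Since $\tilde\kappa(t)\ge1/e$, (7) gives $\lambda\|\theta_1-\theta_2\|\le2e<6$, which is (8).

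The bound (8) also shows that $\Theta$ is bounded. Indeed, apply it to $(P_1,\theta_1)$ and the midpoint of the two pairs, with $Q=P_1$; then $E\le n\ln2$.

Let $\mathcal N$ be a maximal subset of $\Theta$ with mutual distances larger than 1. It is finite. For each pair $\{a,b\}\subset\mathcal N$ with $\|a-b\|\ge8$, apply Lemma 1 to $\mathcal H(a,1)$ and $\mathcal H(b,1)$, obtaining $\hat Q_{\{a,b\}}$. Say that *$a$ loses to $b$* if

$$nD_{1-s}\big(\hat Q_{\{a,b\}}\|\mathcal H(a,1)\big)\ge t\|a-b\|/8 .$$

Parameters in the two unit balls are at least $\frac34\|a-b\|\ge6$ apart, so by (8) at least one of $a,b$ loses to the other. For $P\in\mathcal H(a,1)$, Markov's inequality gives

$$P^n\{a\text{ loses to }b\}\le2^{1/s}e^{-t\|a-b\|/8}\le e^{t(1-\|a-b\|/8)}.$$

Let $\Lambda_a$ be the largest distance from $a$ to a point to which it loses, with $\Lambda_a=0$ if there is none. Let $\hat c\in\mathcal N$ minimize $\Lambda_a$.

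Let $(P,\theta)$ be the true pair, and choose $a\in\mathcal N$ with $\|a-\theta\|\le1$. If $\|\hat c-\theta\|>K$, then $\|\hat c-a\|>8$, so one of $\hat c,a$ loses to the other. Since $\Lambda_a\ge\Lambda_{\hat c}$, in either case $\Lambda_a\ge\|\hat c-a\|$. Hence $a$ loses to some $b$ with $\|a-b\|\ge\|\hat c-\theta\|-1>K-1$. Grouping the points $b$ according to $j<\|a-b\|\le j+1$, and using $d\le t$ and (4), we get

$$\mathbf E_P\Big[(3\|\hat c-\theta\|)^t\,1\{\|\hat c-\theta\|>K\}\Big]\le\sum_{j\ge K-1}\big[(2j+3)(3j+6)e^{1-j/8}\big]^t\le\tfrac12e^{-t}.\tag{9}$$

*Step 3: the final estimator.* For each $c\in\mathcal N$, let $\mathcal A_c$ be a maximal subset of $\{\theta\in\Theta:\|\theta-c\|\le K\}$ with mutual distances larger than $\eta$. It has at most $N$ points. Apply Lemma 1 to the sets $\mathcal H(a,\eta)$, $a\in\mathcal A_c$, obtaining $\hat Q_c$. Put $g_c=z(\hat Q_c)$ if this point is within distance $2K$ of $c$, and $g_c=c$ otherwise. The estimator is $g=g_{\hat c}$.

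Fix $c$ with $\|c-\theta\|\le K$. Then $\|g_c-\theta\|\le\|z(\hat Q_c)-\theta\|$. Choose $a\in\mathcal A_c$ within distance $\eta$ of $\theta$, and put $T=nD_{1-s}(\hat Q_c\|\mathcal H(a,\eta))$. By Lemma 1,

$$\mathbf E_Pe^T\le2N^{1/s-1}.$$

Every member of $\mathcal H(a,\eta)$ has a parameter within distance $2\eta$ of $\theta$. Consequently, (7) yields

$$\|g_c-\theta\|\le\begin{cases}e^{T/t}+2\eta\le(1+2\eta)e^{T/t}&\text{(M)}\\ 1+2\eta,\quad\text{provided that }T<(1+\eta/4)t&\text{(C).}\end{cases}$$

At most $N$ points $c\in\mathcal N$ lie within distance $K$ of $\theta$. We sum over all of them, so the dependence between $\hat c$ and $g_c$ plays no role. If $\hat c$ is not one of these points, then $\|g-\theta\|\le3\|\hat c-\theta\|$, and (9) applies. Using (5), we obtain under (M)

$$\mathbf E_P\|g-\theta\|^t\le2N^{1/s}(1+2\eta)^t+1\le e^{\eta t/4}(1+2\eta)^t,$$

and under (C)

$$P^n\{\|g-\theta\|>1+2\eta\}\le2N^{1/s}e^{-(1+\eta/4)t}+\tfrac12e^{-t}\le e^{-t}.$$

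This proves the second inequality in (6).

*Step 4: the choice of $\eta$.* By (6) and $\Omega\le S$,

$$\max\{R,\Omega\}\le e^{\eta/2}\,\frac{1+2\eta}{1-\eta}\,L\le(1+9\eta)L .$$

Condition (5) reads

$$\ln4+\frac{8d}\eta\,\ln\frac2{\eta^2}\,\ln\frac{3K}\eta\le\frac{\eta t}4 .$$

With $\tau=t/d$, it holds whenever $\tau\ge C_1^2\eta^{-2}\ln^2(1/\eta)$, for an absolute constant $C_1$. Take $\eta=C_1(\ln\tau)/\sqrt\tau$. Once $\tau$ exceeds an absolute constant, we have $1/\tau\le\eta\le\frac12$, and the condition is met. Together with Theorem 1, this proves Theorem 2. $\square$

### 4.3 Examples for Theorem 2

The next two examples show that neither the number of test points nor the requirement $t/d\to\infty$ can be relaxed. Both use the Euclidean norm.

**Example 1.** Let $P$ be an arbitrary distribution on $\{0,1,\dots,d\}$, and let $\theta$ be its probability vector, which lies in a $d$-dimensional affine space. Consider criterion (C). By Jung's theorem, any $m$ probability vectors lie in a ball of radius $\sqrt{(m-1)/m}$, so

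$$L_d\le\sqrt{(d-1)/d}.$$

Now take the $d+1$ test points $(1-\epsilon)\delta_0+\epsilon\delta_i$, $i=0,\dots,d$, with equal priors, where $\delta_i$ is the point mass at $i$. They have circumradius $\epsilon\sqrt{d/(d+1)}$, and $P_{\rm e}\ge(1-\epsilon)^n/(d+1)$. Thus

$$R\ge L\ge\Big[1-\big((d+1)e^{-t}\big)^{1/n}\Big]\sqrt{\frac d{d+1}} .$$

For fixed $d$ and sufficiently large $t/n$, the ratio $R/L_d$ stays bounded away from one. Hence $d$ test points do not suffice.

**Example 2.** Let each observation be distributed as $V+Z$, where $Z$ is standard Gaussian in $\mathbb R^d$. Here $V$ is independent of $Z$, with an arbitrary law on the ball $\|v\|\le n^{-1/4}$, and $\theta=\mathbf EV$. This model is convex.

By Hoeffding's lemma, each $P$ in the model is sub-Gaussian with variance proxy $\sigma_n^2=1+n^{-1/2}$. By the variational formula for $D$, the mean of $Q$ is then within $\sigma_n\sqrt{2D(Q\|P)}$ of $\theta$. Taking this mean as $z$ in (2) gives

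$$L\le\Omega\le\sigma_n\sqrt{t/(en)}\quad\text{(M)},\qquad L\le\Omega\le\sigma_n\sqrt{2t/n}\quad\text{(C)}.$$

The model also contains the Gaussian location family with $\|\theta\|\le n^{-1/4}$. By the local asymptotic minimax theorem, $\liminf_n\sqrt n\,R$ is at least $(\mathbf E\|Z\|^t)^{1/t}$ under (M), and at least the upper $e^{-t}$-quantile of $\|Z\|$ under (C).

Put $t=\tau d$ with $\tau$ fixed, and let $n\to\infty$ and then $d\to\infty$. Under (M), Stirling's formula shows that the lower limit of $(R/L)^2$ is at least $(1+1/\tau)(1+\tau)^{1/\tau}$. Under (C), Cramér's theorem shows that it is at least $x/(2\tau)$, where $x>1$ solves $x-1-\ln x=2\tau$. Both values exceed $1+1/(2\tau)$, so $t/d\to\infty$ is necessary. We do not claim that the speed of convergence in Theorem 2 is optimal.

## 5 Tightness for Log-Concave Models

The parametric examples of [1] are not convex models. Several of them, however, are log-concave after reduction to a sufficient statistic. This holds for Examples 3 and 4 there, and for Example 2 on the logarithmic scale. For such models a direct argument gives an explicit polynomial factor.

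**Theorem 3.** *Let $\Theta\subseteq\mathbb R^d$ be convex. Let a single observation in $\mathbb R^k$ have a Lebesgue density $p(x|\theta)$ that is log-concave jointly in $(x,\theta)$. Then, under criterion (M), for every norm and every $t\ge1$,*

$$L^t\le R^t\le\frac{(t+k)^{t+k}}{t^tk^k}\,L^t\le\Big[e\Big(1+\frac tk\Big)\Big]^kL^t .$$

*Proof of Theorem 3.* Let $\eta=k/(t+k)$, and define

$$F(x,z)=\sup_{\theta\in\Theta}\|z-\theta\|^t\,p(x|\theta)^{1-\eta},\qquad M=\sup_x\min_zF(x,z),\qquad I(\theta)=\int p(y|\theta)^\eta\,\mathrm dy .$$

Log-concave densities have exponential tails, so $0<I(\theta)<\infty$.

Fix $\theta_0\in\Theta$, a point $x$, and at most $d+1$ parameters $\theta_i$, $i\ge1$, with $p(x|\theta_i)>0$. Use the test points $\tilde\theta_i=(1-\eta)\theta_i+\eta\theta_0$, with priors $q_i$ proportional to $p(x|\theta_i)^{-(1-\eta)}$. By log-concavity, for all $y$,

$$p\big((1-\eta)x+\eta y\,\big|\,\tilde\theta_i\big)\ge p(x|\theta_i)^{1-\eta}\,p(y|\theta_0)^\eta .$$

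Substituting $(1-\eta)x+\eta y$ for the integration variable in $P_{\rm e}$ gives

$$P_{\rm e}/q_i\ge\eta^kI(\theta_0)\,p(x|\theta_i)^{1-\eta}.$$

We insert this in (1) and optimize over $x$ and the $\theta_i$. By (H),

$$L^t\ge\eta^k(1-\eta)^t\,I(\theta_0)\,M\qquad\text{for every }\theta_0\in\Theta.\tag{10}$$

In particular, we may assume that $M<\infty$. Let $g(x)$ minimize $F(x,\cdot)$. Then

$$\mathbf E_{\theta_0}\|g-\theta_0\|^t\le\int F(x,g(x))\,p(x|\theta_0)^\eta\,\mathrm dx\le M\,I(\theta_0).$$

Together with (10), this gives $R^t\le\eta^{-k}(1-\eta)^{-t}L^t$, which is the asserted bound.

It remains to check that $g$ can be chosen measurable. Let $U$ be the interior of the convex set $\{x:p(x|\theta)>0\text{ for some }\theta\}$; it has probability one under every $\theta$. For $x\in U$, the convex set $\{\theta:p(x|\theta)>0\}$ has nonempty interior relative to the affine hull of $\Theta$. By log-concavity, the supremum defining $F(x,z)$ may then be restricted to a fixed countable dense subset of $\Theta$. So $F$ is a countable supremum of functions that are measurable in $x$ and continuous in $z$, and it admits a measurable minimizer [15, Theorem 14.37]. $\square$

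Some polynomial factor is unavoidable for $d\ge2$. In the standard Gaussian location model with $k=d$, the argument of Example 2 gives $L^t\le(t/e)^{t/2}$. On the other hand, $R^t=\mathbf E\|Z\|^t$ is of order $t^{(d-1)/2}(t/e)^{t/2}$ as $t\to\infty$.

**Example 3.** Let $X_1,\dots,X_n$ be uniform on the box $\prod_{j=1}^d[0,e^{\theta_j/n}]$, where $\theta\in\mathbb R^d$, and use the Euclidean norm. For $d=1$, this is [1, Example 2] on the logarithmic scale, normalized by $n$. The sufficient statistic $Y_j=n\ln\max_iX_{ij}$, $j=1,\dots,d$, has the jointly log-concave density

$$p(y|\theta)=\exp\Big\{-\sum_j(\theta_j-y_j)\Big\}\,1\{y\le\theta\}.$$

Given test points $\theta^{(i)}$, let $\underline\theta$ be their coordinatewise minimum, and put $u_i=\theta^{(i)}-\underline\theta$. Write $|u|$ for the sum of the coordinates of $u$. On the common support, $p(y|\theta^{(i)})=e^{-|u_i|}p(y|\underline\theta)$. Hence $P_{\rm e}/q_i\le e^{-|u_i|}$, with equality for all $i$ when $q_i$ is proportional to $e^{|u_i|}$. After rescaling the $u_i$ by $t$,

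$$L_m=t\cdot\sup_{u_1,\dots,u_m\ge0}\ \min_z\max_i\|z-u_i\|e^{-|u_i|}.$$

By (H) and Theorem 3,

$$L=c_d\,t,\qquad\lim_{t\to\infty}R/t=c_d,\qquad\text{where}\quad c_d=\min_z\sup_{u\ge0}\|z-u\|e^{-|u|}.$$

For $d=1$, we have $c_1=W:=\max_{a\ge0}a/(1+e^a)\approx0.2785$, the constant found in [1]. Theorem 3 gives

$$(Wt)^t\le R^t\le e(1+t)(Wt)^t .$$

Maximum likelihood has risk $\Gamma(t+1)$, so the exponential part of the gap noted in [1] is entirely due to that estimator.

For $d\ge9$, we have $c_d=e^{-1}\sqrt{1-1/d}$. The lower bound follows by taking the $u_i$ to be the $d$ coordinate unit vectors. For the upper bound, take $z=(1/d,\dots,1/d)$. By convexity, the maximum of $\|z-u\|^2e^{-2|u|}$ over $|u|=v$ is

$$(v^2-2v/d+1/d)\,e^{-2v}.$$

The derivative of this function is $-2(v-1)(v-2/d)e^{-2v}$. Its maximum is therefore the larger of $1/d$ and $(1-1/d)e^{-2}$, and the latter is larger when $d\ge9$.

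In contrast, two test points give $L_2=Wt$ in every dimension. To see this, note that $u_1$ and $u_2$ may be taken to have disjoint supports, so

$$W\le L_2/t\le\sup_{a\ge b\ge0}\frac{\sqrt{a^2+b^2}}{e^a+e^b}.$$

For $a\ge b\ge0$, we have $(e^a+e^b)^2\ge(e^a+1)^2+(e^b-1)(3e^b+1)$. The first term is at least $a^2/W^2$. The second satisfies

$$(e^b-1)(3e^b+1)\ge4b+5b^2+\tfrac{11}3b^3+\tfrac{23}{12}b^4\ge13b^2\ge b^2/W^2,$$

where the middle step uses $b^4\ge b^3-b^2/4$ and the arithmetic–geometric mean inequality. Hence $L_2=Wt$.

For $d\ge9$, it follows that

$$\lim_{t\to\infty}\frac R{L_2}=\frac{\sqrt{1-1/d}}{eW}\approx1.3211\sqrt{1-1/d},\qquad\text{whereas}\qquad\lim_{t\to\infty}\frac RL=1 .$$

Thus the constant $1.3211$, which measures the loss of maximum likelihood when $d=1$, also measures the loss of two test points as $d\to\infty$.

## Appendix A – Proof of Lemma 1

Put $\beta=(1-s)/s$ and $A(Q,P)=\int q^{1-s}p^s$, so that $e^{D_{1-s}}=A^{-1/s}$. The construction combines three known ingredients: the fixed-point equation of the Augustin mean [16], the optimality condition for a Rényi projection on a convex set (see, e.g., [17]), and multiplicative updating of weights as in [18].

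*Finite alphabets.* Suppose first that $\mathcal X$ is finite and that each $\mathcal H_a$ is a compact convex set of strictly positive distributions. Given a strictly positive probability vector $w=(w_a)$, choose $Q$ and $P_a\in\mathcal H_a$ to minimize

$$\sum_aw_aD_{1-s}(Q\|P_a),$$

and put $y_a=A(Q,P_a)$. The minimizing $q$ is strictly positive, because $q^{1-s}$ has infinite slope at zero. Define

$$w_a'(x)=\frac{w_a}{y_a}\Big(\frac{p_a(x)}{q(x)}\Big)^s .$$

Stationarity in $q$ says that $\sum_aw'_a(x)$ does not depend on $x$. Its mean under $Q$ is one, so $w'(x)$ is a probability vector for every $x$.

Optimality of $P_a$ gives $\sum_x(q/p_a)^{1-s}(p-p_a)\le0$ for every $P\in\mathcal H_a$, that is, $\mathbf E_P(q/p_a)^{1-s}\le y_a$. Therefore

$$\mathbf E_P\Big(\frac{w_a}{w_a'(X)}\Big)^\beta\le y_a^{\beta+1}=e^{-D_{1-s}(Q\|P_a)}\qquad\text{for all }P\in\mathcal H_a.\tag{A.1}$$

Start from the uniform vector $w^{(0)}$. At time $j$, let $Q_j$ and $P_{a,j}$ be the minimizers for $w^{(j-1)}$, and let $w^{(j)}$ be the updated vector evaluated at $X_j$. By (A.1), under any $P\in\mathcal H_a$, the process

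$$\big(w_a^{(j)}\big)^{-\beta}\exp\Big\{\sum_{l\le j}D_{1-s}(Q_l\|P_{a,l})\Big\}$$

is a supermartingale with initial value $N^\beta$.

Put $\hat Q=\frac1n\sum_jQ_j$ and $\hat P_a=\frac1n\sum_jP_{a,j}\in\mathcal H_a$. Since $w_a^{(n)}\le1$ and $D_{1-s}$ is jointly convex,

$$\mathbf E_P\,A(\hat Q,\hat P_a)^{-n/s}=\mathbf E_P\exp\{nD_{1-s}(\hat Q\|\hat P_a)\}\le N^\beta.\tag{A.2}$$

*General alphabets.* Replacing $\nu$ by an equivalent measure, we may assume that it is a probability measure. Let $\mathcal Y$ be the set of $y\in[0,1]^N$ for which there exist $Q$ and $P_a\in\mathcal H_a$ with $y_a\le A(Q,P_a)$ for all $a$. This set is convex, since $A$ is jointly concave. Let $\mathcal Y_\epsilon$ be its closed $\epsilon$-neighborhood in $[0,1]^N$, in the maximum norm.

For $\epsilon>0$ and nonempty finite sets $F_a\subset\mathcal H_a$, let $\mathcal K(F,\epsilon)$ consist of the measurable maps $y:\mathcal X^n\to\mathcal Y_\epsilon$ such that

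$$\mathbf E_P\,y_a^{-n/s}\le(1+\epsilon)N^\beta\qquad\text{for all }a\text{ and all }P\in F_a .$$

This is a bounded convex subset of $L^2(\nu^n;\mathbb R^N)$, and it is closed by Fatou's lemma. Hence it is weakly compact.

We show that it is nonempty. Given a finite partition of $\mathcal X$ and $\xi\in(0,1)$, put

$$p^*=(1-\xi)\,\mathbf E_\nu[p\mid\text{partition}]+\xi .$$

Choose the partition and $\xi$ so that $(1-\xi)^{-n}\le1+\epsilon$ and $\int|p^*-p|\le\epsilon^{1/s}$ on each $F_a$, and hence on its convex hull. Apply the finite case to the images of these hulls, taking the cells of positive measure as letters. It produces a step density $\hat q$ and distributions $\hat P_a^*$, with $\hat P_a\in\mathcal H_a$. Put $y_a=A(\hat Q,\hat P_a^*)$. By Hölder's inequality,

$$|A(\hat Q,\hat P_a^*)-A(\hat Q,\hat P_a)|\le\Big(\int|\hat p_a^*-\hat p_a|\Big)^s\le\epsilon,$$

so $y$ takes values in $\mathcal Y_\epsilon$. The probability of each cell under $P$ is at most $(1-\xi)^{-1}$ times its probability under $P^*$. Thus (A.2) gives $y\in\mathcal K(F,\epsilon)$.

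The sets $\mathcal K(F,\epsilon)$ shrink as $F$ grows and $\epsilon$ decreases, so by compactness they have a common element $y$. After modification on a null set, $y$ takes values in the closure of $\mathcal Y$. It satisfies $\mathbf E_Py_a^{-n/s}\le N^\beta$ for all $a$ and all $P\in\mathcal H_a$.

Finally, take a dense sequence $y^{(j)}$ in $\mathcal Y$, with associated distributions $Q^{(j)}$. Let $\hat Q(\mathbf x)=Q^{(j)}$ for the first $j$ such that $y_a^{(j)}\ge2^{-s/n}y_a(\mathbf x)$ for all $a$. Then $\exp\{nD_{1-s}(\hat Q\|\mathcal H_a)\}\le2y_a^{-n/s}$, and the lemma follows. $\square$

## Appendix B – Proof of Lemma 2

The proof uses a change of measure to a tilted distribution, as in [19]. The mixture $\bar P$ and the tilt are chosen together by a fixed-point argument, which keeps the bound on the likelihood ratios independent of $m$.

*An elementary inequality.* Note that $B>2$. We claim that if $Y\le B$, $\mathbf Ee^{-Y}=1$ and $|u|\le1/B$, then

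$$\ln\mathbf Ee^{uY}\le(u+2Bu^2)\,\mathbf EY.\tag{B.1}$$

Let $\phi(y)=e^{-y}-1+y$, so that $\mathbf E\phi(Y)=\mathbf EY$. We have $\phi(y)\ge y^2/2$ for $y\le0$ and $\phi(y)\ge y^2/(2+y)$ for $y\ge0$. Hence $y^2\le2B\phi(y)$ for all $y\le B$.

If $uy\le1$, then $e^{uy}-1-uy\le u^2y^2\le2Bu^2\phi(y)$. If $uy>1$, then $|y|>B$, so both $y$ and $u$ are negative. Comparing power series then gives $e^{uy}-1-uy\le u^2\phi(y)$. Taking expectations proves (B.1).

*The tilted distribution.* Put $\gamma=2Bs=\eta/4$, and work on the set where $\sum_ip_i>0$. For a probability vector $w=(w_1,\dots,w_m)$, define

$$\bar p=\frac12\sum_i\Big(w_i+\frac1m\Big)p_i,\qquad\tilde p_i=(1-\eta)p_i+\eta\bar p,$$

$$M_1=\sum_iw_i\tilde p_i,\qquad M_0=\prod_i\tilde p_i^{\,w_i},\qquad H=\int M_0,\qquad q_w=M_0/H .$$

Then $\tilde p_i\ge\eta\bar p$ and $\eta\bar p\le M_0\le M_1\le2\bar p$. It follows that $H\ge\eta$, and that both $M_1/\tilde p_i$ and $q_w/\tilde p_i$ are at most $2/\eta^2=e^B$.

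At a fixed $x$, apply (B.1) with $u=-s$ to $Y=\ln(M_1/\tilde p_I)$, where the index $I$ has distribution $w$. This gives

$$\sum_iw_i\tilde p_i^{\,s}\le M_1^{s\gamma}M_0^{s(1-\gamma)}.$$

Let $\tilde Q=(1-\eta)Q+\eta\bar P$. Since $\int M_1=1$, Hölder's inequality yields $\sum_iw_i\int\tilde q^{\,1-s}\tilde p_i^{\,s}\le H^{s(1-\gamma)}$. By Jensen's inequality and joint convexity,

$$-(1-\gamma)\ln H\le\sum_iw_iD_{1-s}(\tilde Q\|\tilde P_i)\le\frac{1-\eta}n\sum_iw_iE_i .$$

On the other hand, $\sum_iw_iD(Q_w\|\tilde P_i)=-\ln H$. Therefore the functions

$$f_i(w)=nD(Q_w\|\tilde P_i)-\frac{1-\eta}{1-\gamma}E_i$$

satisfy $\sum_iw_if_i(w)\le0$ for every $w$.

The $f_i$ are continuous by dominated convergence, because $q_w$ and $\tilde p_i$ lie between fixed positive multiples of $\sum_ip_i$. Write $f_i^+=\max\{f_i,0\}$. By Brouwer's theorem, the map $w_i\mapsto(w_i+f_i^+)/(1+\sum_jf_j^+)$ has a fixed point. At that point $f_i^+=w_i\sum_jf_j^+$, and so

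$$\sum_i(f_i^+)^2=\Big(\sum_jf_j^+\Big)\sum_iw_if_i\le0 .$$

Thus $f_i(w)\le0$ for all $i$. We fix this $w$ and the corresponding $\bar P$.

*Change of measure.* Apply (B.1) with $u=s$ to $Y=\ln(q_w/\tilde p_i)(X)$, where $X\sim Q_w$. By independence,

$$\ln\mathbf E_{Q_w}\Big(\frac{q_w^n}{\tilde p_i^{\,n}}\Big)^s\le s(1+\gamma)\,nD(Q_w\|\tilde P_i)\le s\,\frac{(1+\gamma)(1-\eta)}{1-\gamma}E_i\le s\Big(1-\frac\eta2\Big)E_i .$$

By Markov's inequality and the union bound, there is an event of $Q_w^n$-probability at least $\frac12$ on which

$$q_w^n\le(2m)^{1/s}\,e^{(1-\eta/2)E_i}\,\tilde p_i^{\,n}\qquad\text{for all }i .$$

Integrating over this event proves the lemma. $\square$
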